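# Safe Prioritization via Retries: A Dichotomy for Retry Policies in Fluid Microservice Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Granting more retries to valuable requests protects them during overload without any coordination between services. A retry rule is configured once, while the service graph keeps changing. Operators therefore need to know which rules behave predictably on *every* graph.

We answer this question for the fluid model of *DiffTry*, allowing arbitrary randomized retry limits and any number of routes per priority tier. One explicit inequality between the generating functions of the limits decides it. If the inequality holds, every network has a unique equilibrium, and the natural iteration converges to it geometrically. If it fails, some network has two stable equilibria, and computing an approximate equilibrium is PPAD-hard. Any two distinct fixed budgets fail this test. Memoryless retries pass it, whatever quitting probability each tier uses.

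For two tiers with a fixed low-tier budget, we give a capped rule that passes the test. Among all passing rules with the same cap, it minimizes high-tier loss at every rejection level, up to an absolute constant. Finally, we consider Markovian finite-buffer networks with memoryless retries and Poisson attempt clocks whose rates are inversely proportional to the quitting probabilities. As arrival and service rates grow, their scaled stationary throughputs converge to the unique solution of the finite-buffer equations.

## I. Introduction

A cloud application consists of many services that scale independently, so some of them are overloaded from time to time. Lavi, Tavori, Levy and Bremler-Barr [1] proposed *DiffTry*, which directs the resulting losses to low-value traffic by giving each priority class its own retry budget.

They predict the network-wide effect from a set of nonlinear traffic equations. These predictions are determined only if the equations have one solution, and usable only if it can be found. Uniqueness on general cyclic networks is left open in [1], where about 60 million numerical cases are reported in its support.

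### A. Safe Retry Policies

We study the design problem behind this question. A retry rule installed in a service mesh will meet graphs, capacities and loads that its designer has never seen. We call the rule *safe* if the equations have exactly one solution in all of them. Which rules are safe, and how much prioritization can a safe rule provide?

Let $b_\tau(s)$ be the probability that a request of tier $\tau$ is lost at a service that rejects each attempt with probability $s$. We prove that a rule is safe if and only if there are weights $w_\tau>0$ such that, for each $s\in(0,1)$, the intervals

$$
w_\tau\,\frac{b_\tau'(s)}{(1-b_\tau(s))^2}\,\Big[\,1-\sqrt{b_\tau(s)},\ 1+\sqrt{b_\tau(s)}\,\Big]
$$

have a point in common. The test involves one real variable and no network.

### B. Main Contributions: Analysis and Results

After presenting the model (Sec. III), we analyze how a single service transforms a small perturbation of its input (Sec. IV). We assign each perturbation an energy. A service can exchange energy between tiers, and the endpoints of the intervals above give the best exchange rates.

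Sec. V proves the dichotomy (Theorem 1). If the test is passed, no service can create weighted energy, and a power of the network map is a contraction. If it is failed, some cycle of exchanges makes a profit. We show that a network can move energy within a tier at arbitrarily small loss, so any profit yields amplifiers and then logic gates. In particular, uniqueness fails for every choice of unequal fixed budgets. The networks that show this are large and have many routes per tier.

Sec. VI determines the cost of safety for two tiers (Theorem 2). Suppose the low tier has a fixed limit and loses a fraction $r$ of its requests, and the high tier may make $K$ times as many attempts. A fixed high-tier budget loses $r^K$. The best safe rule loses

$$
\Theta\Big(\min\Big\{1,\ r^K+\frac1K\log\frac1{1-r}\Big\}\Big).
$$

Sec. VII removes the independence assumption for memoryless retries with suitably chosen Poisson clocks. There we derive the equations as the limit of a stochastic network (Theorem 3).

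## II. Related Work

The closest work is [1], whose model we extend to randomized limits. It proves uniqueness for acyclic graphs. For cyclic graphs it gives two sufficient conditions: a norm bound on the routing matrix, or at most two classes with identical routing.

Khanin, Khmelev, Rybko and Vladimirov [2] proved that a FIFO fluid reentrant line has a unique steady flow when its viscosities are constant, and gave an example with several steady flows when they differ. Proportional dropping, which is our case of equal retry laws, was studied in [3]. For heterogeneous congestion control, Tang, Wang, Low and Chiang [4] found multiple equilibria and proved uniqueness for sufficiently similar protocols. Harks [5] studies which cost functions guarantee uniqueness in all atomic splittable congestion games. We know of no earlier characterization of the retry policies that guarantee uniqueness on all networks.

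Multiple stable points are known in loss networks [6], and retry storms are a standard source of metastable failures [7]. In our fluid model a rejected attempt consumes no capacity, so the bistability we find has a different cause. For a single class in a mean-field loss system with retries, uniqueness and global convergence are proved in [8].

We borrow several techniques. Stability proofs by passivity are established in flow control [9]. Our energy is the Fisher information of a Poisson stream. The slowly rotating projections in Lemma 4 go back to von Neumann [10]. Hardness is by reduction from Pure-Circuit [11]. The rule of Sec. VI is a truncated Sibuya law [12]. Sec. VII adapts Bramson's entropy method [13] and the averaging argument of Hunt and Kurtz [14].

## III. Retry Policies: Operation and Model

A *retry law* is the distribution of an attempt limit $M\in\{1,2,\dots\}$, drawn afresh at each hop. It can be implemented with an attempt counter and a coin. If attempts are rejected independently with probability $s$, a request is lost with probability

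$$
b(s)=\mathbb E[s^M]
$$

and admitted with probability $a(s)=1-b(s)$. The function $b$ increases continuously from $0$ to $1$, and on $(0,1)$ it is smooth with $b'>0$. A fixed budget of $k$ retries gives $b(s)=s^{k+1}$.

There are finitely many *tiers*. A *profile* assigns a law $b_\tau$ to each tier $\tau$. A *policy* is a nonempty set of profiles from which services may choose. A policy with one profile configures all services alike.

A *network* has $N$ nodes and $P$ classes. Node $i$ has a capacity $\mu_i>0$ and a profile from the policy. Class $p$ has a tier, external arrival rates $\gamma_i^{p}\ge0$, and a substochastic routing matrix $(f^p_{ji})$ of spectral radius less than $1$. Its exit probability at $j$ is $e^p_j=1-\sum_i f^p_{ji}$. Any number of classes may share a tier. We keep only those pairs $(i,p)$ that class $p$ can reach from its external arrivals.

We use the fluid model of [1]. A node with input rates $x=(x_p)$ has output rates

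$$
y_p=x_p\,a_p(s). \tag{1}
$$

If $\sum_p x_p\le\mu$, then $s=0$. Otherwise the node is *overloaded*, and $s\in(0,1)$ is the unique value for which $\sum_p y_p=\mu$. Let $\varphi$ apply (1) at every node, let $F$ collect the routing matrices, and put

$$
T(\lambda)=\gamma+\varphi(\lambda)F .
$$

The map $T$ sends the nonnegative orthant into the box $\mathcal B$ of vectors with entries in $[0,R]$, where $R=\max\gamma_i^p+\sum_i\mu_i$.

**Definition 1.** A *solution* is a vector $\lambda\ge0$ with $T(\lambda)=\lambda$. It is *stable* if it is asymptotically stable under iteration of $T$. A *$\delta$-solution* is a vector $\lambda\ge0$ with $\|T(\lambda)-\lambda\|_\infty\le\delta$. A policy is *safe* if every network has exactly one solution.

For a profile and $s\in(0,1)$, define

$$
L_\tau(s)=\frac{b_\tau'}{a_\tau^2}\big(1-\sqrt{b_\tau}\big),\qquad
U_\tau(s)=\frac{b_\tau'}{a_\tau^2}\big(1+\sqrt{b_\tau}\big).
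$$

**Definition 2.** A policy satisfies the *overlap condition* if there are weights $w_\tau>0$ such that

$$
w_{\tau'}L_{\tau'}(s)\le w_\tau U_\tau(s) \tag{2}
$$

for all its profiles, all tiers $\tau,\tau'$ and all $s\in(0,1)$.

A class inherits the weight of its tier.

## IV. Analysis in a Single Service

### A. The Energy of a Perturbation

Let the input rates depend on a real parameter, and let a dot denote the derivative in that parameter. At an overloaded node, $s$ is a smooth function of $x$, and

$$
\dot y_p=a_p\dot x_p-x_pb_p'\dot s,\qquad \sum_p\dot y_p=0. \tag{3}
$$

Hence $\|\dot y\|_1\le2\|\dot x\|_1$. The node map is continuous at the overload boundary, since $\|x-y\|_1=(\|x\|_1-\mu)^+$. It follows that $\varphi$ and $T$ are Lipschitz.

A *stream* is any aggregate of traffic from one tier. Equations (1) and (3) hold for streams as well as classes. A stream of rate $x>0$ has *amplitude* $\dot x/\sqrt x$ and *energy* $\dot x^2/x$.

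**Lemma 1.** *Let a stream cross an overloaded node, with energy $E^{\rm in}$ before and $E^{\rm out}$ after. Put $\zeta=\dot y/y$ and $v=b'\dot s/a$. For every $\kappa\in[-1,1]$,*

$$
E^{\rm in}-E^{\rm out}
=2\dot y\dot s\,\frac{b'}{a^2}\big(1+\kappa\sqrt b\big)
+x\big[(v-\kappa\sqrt b\,\zeta)^2+(1-\kappa^2)b\zeta^2\big]. \tag{4}
$$

*Proof.* By (3), $\dot x/x=\zeta+v$. The left side is therefore

$$
x[(\zeta+v)^2-a\zeta^2]=x[b\zeta^2+2\zeta v+v^2].
$$

Since $\dot y\dot s\,b'/a^2=x\zeta v$, the right side expands to the same expression. ∎

### B. Dissipation and Exchange

**Lemma 2.** *Assume the overlap condition. At an overloaded node there are numbers $D_p\ge0$ such that*

$$
\sum_p w_p\big(E_p^{\rm in}-E_p^{\rm out}\big)\ge\sum_p w_pD_p,
\qquad
E_p^{\rm in}\le \frac{8}{a_p}E_p^{\rm out}+2D_p. \tag{5}
$$

*Proof.* By (2), the number $\eta=\max_\tau w_\tau L_\tau(s)$ lies in every interval $w_\tau[L_\tau,U_\tau]$. So there are $\kappa_p\in[-1,1]$ with

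$$
w_p\frac{b_p'}{a_p^2}\big(1+\kappa_p\sqrt{b_p}\big)=\eta .
$$

Set $D_p=x_p(v_p-\kappa_p\sqrt{b_p}\,\zeta_p)^2$. Multiply (4) by $w_p$ and sum over $p$. The first terms add up to $2\eta\dot s\sum_p\dot y_p=0$, which gives the first inequality.

For the second, write $\dot x/x=(1+\kappa\sqrt b)\zeta+(v-\kappa\sqrt b\,\zeta)$, square, and use $1+\kappa\sqrt b\in[0,2]$. ∎

The next lemma holds for every policy. It shows that both ends of the intervals are attained.

**Lemma 3.** *Fix a profile, $s\in(0,1)$, tiers $\tau\ne\tau'$ and $D>0$. There are a node and two input streams such that the node has rejection probability $s$, the tier-$\tau$ stream loses energy $2DU_\tau(s)$, and the tier-$\tau'$ stream gains energy $2DL_{\tau'}(s)$. The two input energies are proportional to $D$.*

*Proof.* Take $\kappa=1$ for $\tau$ and $\kappa=-1$ for $\tau'$. For each of the two streams set

$$
v=\frac{b'}{a},\qquad \zeta=\frac{\kappa v}{\sqrt b},\qquad x=\frac{D\sqrt b}{av},\qquad \dot x=x(\zeta+v).
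$$

Let the capacity be the sum of the two values $xa$. We have $a\dot x-xb'=\kappa D$, and these two numbers sum to zero. So (3) gives $\dot s=1$ and $\dot y=\kappa D$, and $v,\zeta$ have their meaning from Lemma 1. The square bracket in (4) vanishes, which gives the stated energy changes. Finally, $x$ and $\dot x$ are proportional to $D$. ∎

## V. Analysis on a General Network

### A. The Dichotomy

**Theorem 1.** *In the fluid model, a policy is safe if and only if it satisfies the overlap condition. More precisely:*

1. *If the condition holds, every network has a unique solution, and $T^t(\lambda)$ converges to it geometrically from every $\lambda\ge0$. A damped iteration finds a $\delta$-solution within $\lceil16NPR^2(w_{\max}/w_{\min})/\delta^2\rceil$ exact evaluations of $T$.*
2. *If it fails, some network has two stable solutions. Moreover, for some $\delta>0$ depending only on the policy, finding a $\delta$-solution is PPAD-hard, even with capacities and arrival rates from a fixed finite set of rationals. In both statements, every class can be taken to follow a fixed route that visits no node twice.*

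**Corollary 1 (fixed budgets).** *A policy of fixed budgets is safe if and only if each of its profiles gives all tiers the same budget.*

*Proof.* With equal budgets take $w\equiv1$. If some profile has $k_{\tau'}<k_\tau$, then $L_{\tau'}(s)/U_\tau(s)\to\infty$ as $s\to0$, so (2) fails. ∎

Thus part 2 applies when every node uses the budgets $(5,1)$ deployed in [1].

**Corollary 2 (memoryless retries).** *Suppose that at every node a tier-$\tau$ request quits with probability $\theta_\tau\in(0,1]$ after each rejection. This policy is safe, for any number of tiers and any values $\theta_\tau$.*

*Proof.* Here $b_\tau/a_\tau=\theta_\tau s/(1-s)$. Differentiating gives $b_\tau'/a_\tau^2=\theta_\tau/(1-s)^2$. Take $w_\tau=1/\theta_\tau$. ∎

Memoryless retries therefore provide any desired ratios between the tiers' odds of loss at each service.

### B. Uniqueness and Convergence

*Proof of Theorem 1, part 1.* We use the weighted Hellinger distance

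$$
d(\lambda,\lambda')=\big\|\sqrt{w\lambda}-\sqrt{w\lambda'}\big\|_2,
$$

where products and roots are coordinatewise.

*Setup.* Join $\lambda,\lambda'\in\mathcal B$ by the curve that is a straight segment in the coordinates $\sqrt{w\lambda}$, and consider its images under $T^t$ for $0\le t\le N$. These curves are Lipschitz and lie in $\mathcal B$. In the interior of the parameter interval, each coordinate is either always positive or identically zero. We give zero coordinates energy $0$ and omit them from all sums.

At almost every parameter value all the curves are differentiable. Also, $\dot y=\dot x$ almost everywhere on the set where a node is not overloaded, because the Lipschitz function $y-x$ vanishes on that set. At such points (5) holds with $D_p=0$.

Fix a parameter value with these properties. Let $E_j^p(t)$ be the energy of coordinate $(j,p)$ after $t$ steps, and put

$$
\mathcal E(t)=\sum_{j,p}w_pE_j^p(t),\qquad \Delta_t=\mathcal E(t)-\mathcal E(t+1).
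$$

The speed of the $t$-th curve in the distance $d$ is $\frac12\sqrt{\mathcal E(t)}$.

*One step.* For a fixed class, let $x_i^+=\gamma_i+\sum_j f_{ji}y_j$ be the next input at $i$, and let $z_i=\dot x_i^+/x_i^+$. Expanding the square gives

$$
\sum_j f_{ji}y_j\zeta_j^2-x_i^+z_i^2=\gamma_iz_i^2+\sum_j f_{ji}y_j(\zeta_j-z_i)^2 .
$$

Sum this over nodes and classes with weights $w_p$, and add the first inequality of (5). Suppressing the class index inside the bracket, we get

$$
\Delta_t\ge\sum_{j,p}w_p\Big[D_j+e_jE_j^{\rm out}+\sum_i f_{ji}y_j(\zeta_j-z_i)^2\Big]\ge0. \tag{6}
$$

Integrating speeds shows that $T$ is nonexpansive on $\mathcal B$.

*$N$ steps.* On $\mathcal B$, some class at an overloaded node $j$ has $a_p(s_j)\ge\mu_j/(PR)$. Hence $s_j$ is bounded away from $1$, and all admission probabilities are bounded away from $0$. Below, $C$ and $C'>1$ depend only on the network and the weights.

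If $e_j^p>0$, then (5) and (6) give $E_j^p(t)\le C\Delta_t$. If $f_{ji}^p>0$, then $f_{ji}y_j\le x_i^+$ gives

$$
f_{ji}E_j^{\rm out}\le2E_i^p(t+1)+2f_{ji}y_j(\zeta_j-z_i)^2,
$$

and so $E_j^p(t)\le C\big(E_i^p(t+1)+\Delta_t\big)$.

Since the routing matrix has spectral radius less than $1$, from every node a class can reach a node of positive exit probability in at most $N-1$ hops. Chaining the two bounds along such paths yields

$$
\mathcal E(0)\le C'(\Delta_0+\dots+\Delta_{N-1})=C'\big(\mathcal E(0)-\mathcal E(N)\big).
$$

So $T^N$ contracts $(\mathcal B,d)$ by the factor $\sqrt{1-1/C'}$. Banach's theorem gives existence, uniqueness and geometric convergence.

*Computation.* Let $\tilde T$ be $T$ in the coordinates $u=\sqrt{w\lambda}$, with fixed point $u^*$. Use Krasnoselskii's iteration $u_{k+1}=(u_k+\tilde Tu_k)/2$ from $u_0=0$. The parallelogram law and nonexpansiveness give

$$
\|u_{k+1}-u^*\|^2\le\|u_k-u^*\|^2-\tfrac14\|\tilde Tu_k-u_k\|^2 .
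$$

One of the first $k$ iterates therefore has $\|\tilde Tu-u\|^2\le4NPRw_{\max}/k$. The stated bound follows from $\|T(\lambda)-\lambda\|_\infty\le2\sqrt{R/w_{\min}}\,\|\tilde Tu-u\|$. ∎

### C. Building an Amplifier

A *module* is a finite feed-forward arrangement with one input stream of rate $\xi$. It is built by the following operations:

- creating a fresh stream of constant rate;
- splitting a stream in fixed proportions, or merging streams of one tier;
- letting a stream exit;
- passing several streams through a new node.

We call the values at $\xi=1$ *nominal*. Amplitudes and energies refer to derivatives in $\xi$ at that point. A new node can be given any profile in the policy and any nominal $s\in(0,1)$, by setting its capacity to $\sum x\,a(s)$. All rates are then smooth near $\xi=1$.

**Lemma 4 (transfer within a tier).** *From a stream of amplitude $u\neq0$ one can produce a stream of the same tier with any nominal rate $x'>0$ and any amplitude $u'$ satisfying $|u'|<|u|$.*

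*Proof.* Let the given stream have nominal rate $x_1$, and create a fresh stream of the same tier with rate $x_2=x'$. The vector of amplitudes is $\mathbf u=(u,0)$.

Fix a unit vector $\mathbf n\ge0$ in $\mathbb R^2$. Put $f_l=c\,n_l/\sqrt{x_l}$ for $l=1,2$, with $c>0$ so small that $f_l\le1$. Send a fraction $f_l$ of stream $l$ through a common node, and merge what is admitted back into stream $l$. The node shares its capacity in proportion to its inputs. So the admitted part has nominal rate $a(s)f_lx_l$ and derivative

$$
a(s)\Big(f_l\dot x_l-f_lx_l\,\frac{f_1\dot x_1+f_2\dot x_2}{f_1x_1+f_2x_2}\Big).
$$

In the limit $s\to0$, this stage preserves the nominal rates and acts on amplitudes by

$$
\mathbf u\mapsto\mathbf u-\beta\langle\mathbf n,\mathbf u\rangle\mathbf n,
\qquad
\beta=\frac{\sum_l f_l^2x_l}{\sum_l f_lx_l}\in(0,1].
$$

Powers of this map converge to the orthogonal projection onto $\mathbf n^\perp$.

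Apply these projections successively for $\mathbf n=(\sin\frac{j\pi}{2k},\cos\frac{j\pi}{2k})$, $j=1,\dots,k$. Consecutive lines $\mathbf n^\perp$ meet at angle $\pi/2k$, so the result is

$$
\cos^k\!\Big(\frac{\pi}{2k}\Big)\,(0,-u),
$$

which tends to $(0,-u)$.

Choose $k$ large, then the number of repetitions of each stage large, and then $s$ small. The second stream ends with nominal rate at most $x'$ and arbitrarily close to it. Its derivative is arbitrarily close to $-u\sqrt{x'}$. Performing the construction twice gives the opposite sign.

Use the version whose sign is that of $u'$. Let a fraction of the stream exit so that its derivative becomes exactly $u'\sqrt{x'}$, and add fresh traffic to bring its nominal rate to $x'$. ∎

Splitting a stream divides its energy proportionally. Conversely, streams of one tier can be converted by Lemma 4 to streams with $\dot x=x$, whose energies add when they are merged. So *within a tier, energy can be divided, reshaped and pooled with arbitrarily small loss*.

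**Lemma 5 (amplifier).** *If the overlap condition fails, there is a tier with the following property. For every $G\in\mathbb R$, some module with input and output in that tier has an output rate $A(\xi)$ with $A(1)=1$ and $A'(1)=G$.*

*Proof.* For $\tau\ne\tau'$, let $g_{\tau\tau'}\in(0,\infty]$ be the supremum of $L_{\tau'}(s)/U_\tau(s)$ over profiles and $s$. Condition (2) says that $w_{\tau'}g_{\tau\tau'}\le w_\tau$.

Suppose the product of the $g$'s around every simple cycle of tiers were at most $1$. Then all $g$'s would be finite. Taking $w_\tau$ to be the largest product along a path from $\tau$, with the empty path counting as $1$, would satisfy (2).

So there are distinct tiers $\tau_1,\dots,\tau_k$, indexed cyclically, and for each $j$ a profile and a value $s_j$, such that

$$
\vartheta^k:=\prod_j\frac{L^{(j)}}{U^{(j)}}>1,\qquad
L^{(j)}=L_{\tau_{j+1}}(s_j),\quad U^{(j)}=U_{\tau_j}(s_j).
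$$

Choose $D_j>0$ with $D_jL^{(j)}=\vartheta D_{j+1}U^{(j+1)}$ for all $j$. Run the $k$ corresponding exchanges of Lemma 3 in parallel. Tier $\tau_{j+1}$ gains $2D_jL^{(j)}$ and loses $2D_{j+1}U^{(j+1)}$, so every tier on the cycle has a net gain.

Now suppose each of these tiers holds a stream of energy at least $E>0$. Multiply all $D_j$ by $cE$, where the constant $c>0$ is so small that the exchange inputs require at most $E/2$ from each tier. Prepare those inputs by Lemma 4, run the exchanges, and pool the outputs with the unused energy. Each tier then holds energy at least $(1+c')E$, with $c'>0$ independent of $E$.

To start, pass the module's input, taken in tier $\tau_1$, through an overloaded node together with a fresh stream of each tier. There $\dot s\ne0$, so every fresh stream leaves with positive energy. Repeat the round above until tier $\tau_1$ holds energy greater than $G^2$. Finish by applying Lemma 4 with $x'=1$ and $u'=G$, and let all other streams exit. ∎

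### D. Bistability and Hardness

*Proof of Theorem 1, part 2.* All streams outside the amplifiers belong to the tier of Lemma 5. For a small $\varepsilon>0$, we say that a rate $1+\varepsilon\chi$ has *level* $\chi$.

*Gates.* Put $I(\xi)=3/(2+\xi)$, so that $I(1)=1$ and $I'(1)=-1/3$. A *gate of gain $G$* has three nodes followed by an amplifier:

1. The input stream crosses a node of capacity $1+\varepsilon$.
2. It then shares a node of capacity $3/2$ with a fresh stream of rate $2$, and exits.
3. The fresh stream continues through a node of capacity $I(1-\varepsilon)$, and enters an amplifier of gain $-3G$.

If the input has level $\chi$, the amplifier receives rate $I(1+\varepsilon[\chi])$, where $[\chi]=\max(-1,\min(1,\chi))$. The output level thus depends only on $[\chi]$, and equals

$$
G[\chi]+o(1)\qquad(\varepsilon\to0), \tag{7}
$$

uniformly in $\chi$.

*From gates to networks.* Connect gates by splitting, merging and adding fresh traffic, with no gate feeding itself. A request that enters a gate through its input exits at the second node. So there are finitely many request paths, and none repeats a node.

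Make each path a class. Its external rate is the rate of its fresh stream times the product of the splitting fractions along the path. Classes of one tier are thinned by the same factor at each node, so summing over classes recovers the stream rates. The arrangement is therefore a network in the sense of Sec. III.

*Two stable solutions.* Let two gates of gain $2$ feed each other. For small $\varepsilon$, (7) gives one solution with both levels near $2$ and another with both levels near $-2$.

In the first, the first node of each gate is overloaded, so its total output is locally constant. In the second, the third node is overloaded, so its total output is locally constant. The classes in a gate's fresh stream reach the third node in fixed proportions. In either case, an iteration started nearby gives the exact solution values at the outputs of both third nodes after two steps.

Every cycle of the network passes through one of these nodes. The iteration hence reaches the solution in a bounded number of steps, during which continuity keeps it in the required neighborhood. Both solutions are stable.

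*Hardness.* A Pure-Circuit instance has variables with values in $\{0,1,\bot\}$. Each variable is the output of exactly one constraint, and each constraint involves three distinct variables:

- NOR$(u,v;z)$: if $u=v=0$, then $z=1$; if $u=1$ or $v=1$, then $z=0$.
- PURIFY$(u;v,z)$: at least one of $v,z$ lies in $\{0,1\}$; if $u\in\{0,1\}$, then $v=z=u$.

Finding a satisfying assignment is PPAD-complete [11, Thm. 2.1]. By inserting trees of PURIFY constraints, we may assume that each variable is an input of at most one constraint.

Use one gate per variable, and write $\chi_v$ for its output level.

- For NOR, gate $z$ has gain $-20$ and input level $(\chi_u+\chi_v)/4+5$. It receives a quarter of each of the two streams, plus fresh traffic of rate $1/2+5\varepsilon$.
- For PURIFY, gates $v$ and $z$ have gain $20$ and input levels $\chi_u/4\pm2$. Each receives a quarter of the stream, plus fresh traffic of rate $3/4\pm2\varepsilon$.

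Unused traffic exits. Fix a small rational $\varepsilon$ for which the error in (7) is at most $1$.

Given a $\delta$-solution, let $\iota_v$ be the level of the total input at gate $v$, and let $\chi_v$ be the exact gate's response to $\iota_v$. There are finitely many local configurations, independent of the instance, and each is a finite composition of Lipschitz maps. So for a small enough constant $\delta$, every $\iota_z$ is within $1$ of the level that the wiring prescribes from the $\chi$'s. By uniform continuity, this remains true after the finitely many capacities and arrival rates are replaced by nearby rationals.

Let $G_v$ be the gain of gate $v$. Assign $v=1$ if $G_v\iota_v\ge20$, assign $v=0$ if $G_v\iota_v\le-20$, and assign $v=\bot$ otherwise. Then $v=1$ implies $\chi_v\ge19$, and $v=0$ implies $\chi_v\le-19$. In all cases $|\chi_v|\le21$.

For NOR, the prescribed level is at most $-4.5$ when both inputs are $0$, and at least $4.5$ when one input is $1$. For PURIFY, both prescribed levels are at least $2.75$ when $u=1$ and at most $-2.75$ when $u=0$, and one of them always has absolute value at least $2$. An error of $1$ therefore leaves every constraint satisfied. The network has size linear in the instance. ∎

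## VI. The Best Safe Prioritization with Bounded Retries

Memoryless retries have no hard cap on attempts, while fixed unequal budgets are unsafe. We next determine what a capped safe rule can achieve.

Consider one profile with two tiers. The low tier has a fixed limit of $J$ attempts, so its loss is $r=s^J$. Fix an integer $K\ge2$ and write $\Lambda=\log\frac1{1-r}$.

**The harmonic rule.** A high-tier request makes at most $KJ$ attempts. After its $(jJ)$-th rejection, for $1\le j<K$, it quits with probability $1/(jK)$.

**Theorem 2.** *Let $b_H$ be the loss function of the high tier.*

1. *The harmonic rule is safe, and it satisfies $b_H(s)\le r^K+\Lambda/K$ for all $s\in(0,1)$.*
2. *Every safe choice of high-tier law with $\mathbb E[M]\le KJ$ satisfies $b_H(s)\ge\frac1{38}\min\{1,\ r^K+\Lambda/K\}$ for all $s\in(0,1)$.*

The quantity $1/(1-r)$ is the ratio of offered to admitted low-tier traffic. The extra loss required for safety thus grows only logarithmically with the strength of a low-tier flood. The budgets $(5,1)$ correspond to $J=2$ and $K=3$. They become safe if the high tier quits with probability $1/3$ after its second rejection and $1/6$ after its fourth.

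*Proof of part 1.* Both loss functions depend only on $r$, and changing the variable from $s$ to $r$ multiplies both sides of (2) by the same factor. We may therefore take $J=1$.

Put $\theta=1/K$, $t_j=\prod_{i=1}^j(1-\theta/i)$ and $Q(r)=\sum_{j=0}^{K-1}t_jr^j$. Since $t_j=\mathbb P(M>j)$ for $j<K$, we have $1-b_H=(1-r)Q$. The recurrence $(j+1)t_{j+1}=(j+1-\theta)t_j$ gives

$$
(1-r)Q'=(1-\theta)Q-(K-\theta)t_{K-1}r^{K-1}.
$$

Hence $c:=b_H'/(1-b_H)$ satisfies

$$
(1-r)c=\theta+S,\qquad
0\le S=\frac{(K-\theta)t_{K-1}r^{K-1}}{Q}\le\frac{Kr^{K-1}}{\sum_{j<K}r^j}.
$$

Let $z=\sqrt r$. The high tier's interval is $\big[\frac{c}{1+\sqrt{b_H}},\frac{c}{1-\sqrt{b_H}}\big]$, which contains $c$. The low tier's interval is $\frac1{1-r}\big[\frac1{1+z},\frac1{1-z}\big]$. Give the high tier weight $1$ and the low tier weight $\theta$. Then $c$ is a common point provided that

$$
S\le\frac{\theta z}{1-z}.
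$$

For $K=2$ we have $S\le2z^2$, and the claim follows from $4z(1-z)\le1$. For $K\ge3$, the AM–GM inequality gives $S\le z^{K-1}$, and

$$
z^{K-2}(1-z)\le\frac1{K-1}\Big(1-\frac1{K-1}\Big)^{K-2}\le\frac1{2(K-1)}\le\theta .
$$

So the rule is safe by Theorem 1. Finally, $\mathbb P(M=j)\le\theta/j$ for $j<K$, which gives $b_H\le\theta\Lambda+r^K$. ∎

*Proof of part 2.* Define $\Phi_\pm(z)=\int_0^z\frac{1\pm\sqrt t}{(1-t)^2}\,dt$. Then

$$
\Phi_-(z)\ge\frac12\log\frac1{1-z},\qquad \Phi_+(z)\le\frac{2z}{1-z}.
$$

By Theorem 1 the overlap condition holds. Let $\omega$ be the low tier's weight divided by the high tier's. Integrating (2) from $0$ to $s$ gives

$$
\Phi_-(b_H)\le\omega\,\Phi_+(r),\qquad \omega\,\Phi_-(r)\le\Phi_+(b_H). \tag{8}
$$

Jensen's inequality gives $b_H\ge r^K$. At $r=e^{-1/K}$ we have $\Phi_+(r)\le2K$ and $\Phi_-(b_H)\ge\Phi_-(1/e)>2/9$. The first inequality of (8) then yields $\omega\ge1/(9K)$.

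The second inequality of (8) now gives, for every $s$,

$$
\frac{b_H}{1-b_H}\ge\frac{\Lambda}{36K},\qquad\text{that is,}\qquad b_H\ge\frac{\Lambda}{36K+\Lambda}.
$$

If $\Lambda\ge K$, then $b_H\ge1/37$. Otherwise $37b_H\ge\Lambda/K$, and adding $b_H\ge r^K$ completes the proof. ∎

## VII. Removing the Independence Assumption for Memoryless Retries

The fluid equations assume independent rejections and ignore the time spent in backoff. We now treat a stochastic network that makes neither simplification.

Fix a network with the memoryless policy of Corollary 2, and a scale $n$. External arrivals are Poisson with rates $n\gamma_i^p$. Node $i$ is a FIFO exponential server of rate $n\mu_i$ with room for $m_i\ge1$ requests, and it rejects an attempt exactly when it is full.

Write $c=(i,p)$, and let $\theta_c$ be the quitting probability of class $p$. A class-$p$ request bound for node $i$ makes all its attempts, including the first, at the ticks of its own Poisson clock. The clock has rate

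$$
\nu_c=\alpha_i/\theta_c ,
$$

where the constants $\alpha_i>0$ are arbitrary. All tiers then wait the same mean time $1/\alpha_i$ before giving up on a node that stays full, and higher tiers try more often during that time.

Let $\sigma_i(X)$ be the admission probability of an $M/M/1/m_i$ queue with arrival rate $X$ and service rate $\mu_i$. It is smooth, positive and decreasing, and $X\sigma_i(X)$ is strictly increasing. For attempt rates $X_c\geq 0$, put

$$
X_i=\sum_pX_{(i,p)},\qquad y_c=\sigma_i(X_i)X_c,\qquad o_i=\frac1{\sigma_i(X_i)}-1 .
$$

Memoryless retries have $1/a=1+\theta s/(1-s)$. The $M/M/1/m$ version of the equations in [1] therefore reads

$$
\gamma_c+(yF)_c=y_c(1+\theta_co_i). \tag{9}
$$

**Theorem 3.** *Equation (9) has a unique solution, with throughputs $y^*$. For each $n$ the stochastic network has a unique stationary law. As $n\to\infty$, the stationary admission rate of class $p$ at node $i$, divided by $n$, tends to $y^*_{(i,p)}$.*

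*Proof.* *The limiting dynamics.* Let $q_c\ge0$ be the mass of waiting requests, let $X_c=\nu_cq_c$, and consider

$$
\frac{dq_c}{dt}=V_c(q):=\gamma_c+(yF)_c-y_c(1+\theta_co_i). \tag{10}
$$

The rest points of (10) correspond to the solutions of (9). The outflow term equals $X_c(\sigma_i+\theta_c(1-\sigma_i))$, so it lies between $\alpha_iq_c$ and $\nu_cq_c$.

With $h=(I-F)^{-1}\mathbf 1\ge\mathbf 1$, we get

$$
h\cdot V(q)\le h\cdot\gamma-\alpha_{\min}\sum_cq_c. \tag{11}
$$

Every large simplex $\{q\ge0:h\cdot q\le C\}$ is thus forward invariant. By Brouwer's theorem it contains a rest point $q^*$. Since every pair is reachable, induction along routes gives $\liminf_t q_c(t)>0$ on every trajectory. In particular $q^*>0$. We mark values at $q^*$ with a star.

*Global stability.* On the open orthant define

$$
W=\sum_i\frac1{\alpha_i}\Big[\sum_p\Big(X_c\log\frac{X_c}{X_c^*}-X_c\Big)+\int_{X_i^*}^{X_i}\log\frac{\sigma_i(z)}{\sigma_i(X_i^*)}\,dz\Big].
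$$

Put $\ell_c=\log(y_c/y_c^*)$. Then $\partial W/\partial X_c=\ell_c/\alpha_i$, so the choice of clock rates gives

$$
\frac{dW}{dt}=\sum_c\frac{\ell_cV_c}{\theta_c}.
$$

Fix a class and drop its index. The inequality $\log z\le z-1$ gives

$$
\ell_i\le\frac{y_i}{y_i^*}-1,\qquad
y_j\ell_i\le y_j\ell_j-y_j+y_j^*\frac{y_i}{y_i^*}. \tag{12}
$$

Multiply these by $\gamma_i$ and $f_{ji}$ respectively, and sum. Use (9) at $y^*$ and its consequence $\sum_i\gamma_i=\sum_jy_j^*(e_j+\theta o_j^*)$. The result is

$$
\sum_i\ell_i\big(\gamma_i+(yF)_i-y_i\big)
\le\sum_j\Big[\theta o_j^*(y_j-y_j^*)-e_j\big(y_j\ell_j-y_j+y_j^*\big)\Big].
$$

Let $Y_i=\sum_py_{(i,p)}$. Since $y\ell\ge y-y^*$, dividing by $\theta$ and summing over classes yields

$$
\frac{dW}{dt}\le\sum_i\Big[o_i^*(Y_i-Y_i^*)-o_i\sum_py_c\ell_c\Big]
\le-\sum_i(o_i-o_i^*)(Y_i-Y_i^*)\le0 .
$$

The last step holds because $o_i$ and $Y_i$ both increase with $X_i$.

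If $dW/dt=0$, then every inequality (12) used with a positive coefficient is an equality. So $\ell_c=0$ wherever $\gamma_c>0$, and $\ell$ is constant along routing arcs. Hence $y=y^*$, and the strict monotonicity of $X\sigma_i(X)$ gives $q=q^*$.

Every trajectory eventually stays in a compact subset of the open orthant, so LaSalle's principle shows that it converges to $q^*$. In particular, the rest point is unique.

*The stationary limit.* Let $Q_c$ count waiting requests and $Z_c$ count requests inside nodes. Let $z_i$ be the occupancy of node $i$, and put $\tilde Q=Q+ZF$. A service completion changes $\tilde Q$ by zero in expectation.

As in (11), the drift of $h\cdot\tilde Q$ is at most $n\,h\cdot\gamma-\alpha_{\min}\sum_cQ_c$. The empty state is reachable from every state. Foster's criterion therefore gives a unique stationary law, under which $\mathbb E\sum_cQ_c/n\le h\cdot\gamma/\alpha_{\min}$. The laws of $(Q/n,z)$ are thus tight. Let $\pi$ be a limit point.

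Let $\mathcal A_n$ be the generator, $g$ a smooth function with bounded support in the orthant, and $\psi$ any function on $\{0,\dots,m_i\}$. Uniformly in the state,

$$
n^{-1}\mathcal A_n\big[g(Q/n)\psi(z_i)\big]=g(Q/n)\,(\mathcal G_{X_i}\psi)(z_i)+O(1/n),
$$

where $\mathcal G_X$ is the generator of the $M/M/1/m_i$ queue with arrival rate $X$. The left side has stationary mean zero. So under $\pi$, given $q$, the occupancy $z_i$ has the stationary law of that queue.

Similarly, Taylor's formula gives

$$
\mathcal A_n\big[g(\tilde Q/n)\big]=\nabla g(Q/n)\cdot\hat V(Q/n,z)+O(1/n).
$$

Here $\hat V$ is obtained by writing $V$ as an affine function of the $\sigma_i$ and replacing $\sigma_i$ by $\mathbf 1\{z_i<m_i\}$. Taking means and conditioning on $q$ gives $\int\nabla g\cdot V\,d\pi=0$.

Let $\Psi_t$ be the flow of (10). The function $g\circ\Psi_t$ is smooth, and it has bounded support because $q_c(t)\ge e^{-\nu_ct}q_c(0)$. Applying the last identity to it shows that $\int g\circ\Psi_t\,d\pi$ does not depend on $t$. Letting $t\to\infty$ gives $\int g\,d\pi=g(q^*)$. Hence $Q/n\to q^*$ in probability.

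The scaled admission rate of $c$ is $\mathbb E[\nu_c(Q_c/n)\mathbf 1\{z_i<m_i\}]$. By Fatou's lemma its lower limit is at least $y_c^*$. By flow balance, the sum of these rates at node $i$ is $\mu_i\mathbb P(z_i>0)$, which tends to $Y_i^*$. Each rate therefore tends to $y_c^*$. ∎

## VIII. Conclusions

In the fluid model, the overlap condition determines whether a retry policy has a unique equilibrium on every network. Policies that satisfy it have a globally attracting equilibrium that can be found by iteration. All others admit bistable networks and PPAD-hard instances. Unequal fixed budgets are always of the second kind, while memoryless retries and the harmonic rule prioritize safely.

The negative results are worst-case statements about networks with many routes per tier, and do not show that typical deployments are bistable. Theorem 3 depends on the stated Poisson clocks. General backoff schedules, fork-join calls, and the classification for a bounded number of classes remain open.
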